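\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsfonts,amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}
\title{Covariance Domination in Log-Concave Coupling\\
Holds Only for Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine which priors satisfy the covariance
inequality behind the log-concave coupling of McDonald and Barron.
The inequality asks that the covariance of the neuron weights $w$,
given an auxiliary random variable $\xi$, never exceed the prior
covariance. They prove it for Gaussian priors and conjecture it for
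the uniform prior on the $\ell_1$ ball.

We show that in every dimension $d\ge2$, and for every admissible
activation function, it fails for every prior that is not Gaussian.
Two observations are enough, and the prior is only assumed to have a
finite, nonsingular covariance. This is a converse to the
Brascamp--Lieb covariance bound. The converse is false for $d=1$.

We then bound from below the factor $\Lambda$ by which the inequality
fails. If $\rho$ is the largest average correlation that the
standardized prior can have with a standard normal vector, then
$\Lambda\ge(\rho+o(1))^{-2}$ as $d$ grows, uniformly over all priors.
Near the Gaussian this is optimal up to logarithmic factors. For the
$\ell_1$ ball the factor is exactly $(d+1)(d+2)/6$.
\end{abstract}

\section{Introduction}
A Bayesian expects observations to reduce uncertainty. On average they
do, since the expected posterior covariance is at most the prior
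covariance. With a Gaussian prior and a log concave likelihood, the
Brascamp--Lieb inequality \cite{BL} gives this comparison for every
outcome of the observation.

The comparison for every outcome matters for computation. McDonald and
Barron \cite{MB1} sample a neural net posterior $p(w)$ by attaching an
auxiliary variable $\xi$ for which $p(w|\xi)$ is log concave. The
marginal $p(\xi)$ is also log concave provided that $\Cov[w|\xi]$ is
small for all $\xi$. For a Gaussian prior they bound this matrix by the
prior covariance. Since $\ell_1$ control of the weights is preferable
for statistical purposes, they conjecture the same bound for the
uniform prior on the $\ell_1$ ball. Their later paper
\cite[Sec.~4.4]{MB2} restates the conjecture for full networks and
works around it with a H\"older inequality.

One is therefore led to ask for which priors the bound is true. In one
dimension there are examples besides the Gaussian, including the
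uniform prior on an interval. We show that in two or more dimensions
there are no others. For activations such as the softplus, the
criterion for log concavity of $p(\xi)$ that is derived from the bound
also holds only for Gaussian priors.

The main observation is that a covariance matrix at its upper limit has
no room to fluctuate. Suppose we observe one projection of $w$ in
Gaussian noise. The variance in an orthogonal direction can fall on
average only through a conditional correlation with the observed
direction. Under the bound, such a correlation can exist only if that
variance has already fallen. Hence it never falls, and this forces the
prior to be Gaussian.

The closest earlier characterization we know is that of Hillion,
Johnson and Saumard \cite{HJS}. They assume that the negative log
density has Hessian at least the inverse covariance. This assumption
implies the bound, whereas we use the bound alone, with no convexity,
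smoothness or density. In high dimension we also recover from the bound
alone the distance to the Gaussian that Caffarelli's contraction
theorem \cite{Caf} gives under a Hessian assumption, with the same
leading constant.

\section{Model Parameters and Covariance Inflation}
We use the model of \cite{MB1}. Fix $\alpha\in(0,1)$ and an activation
$\psi$ whose derivative is Lipschitz with constant $c>0$. The data are
inputs $x_1,\dots,x_n\in[-1,1]^d$, forming the rows of $X$, and
residuals $r_i\in[-1,1]$. The posterior is proportional to
$\exp(\alpha\sum_i r_i\psi(x_i\cdot w))p_0(dw)$. With $|R|$ the
diagonal matrix of the $|r_i|$, set
\begin{align*}
M=(\alpha c|R|)^{1/2}X,\quad \xi=Mw+Z,\quad Z\sim N(0,I).
\end{align*}
The reverse conditional is
\begin{align}
p(dw|\xi)&\propto\exp\big(g(w)+\xi\cdot Mw\big)\,p_0(dw),\label{rev}\\
g(w)&=\alpha\sum_{i=1}^n\Big[r_i\psi(x_i\cdot w)
-\frac{c|r_i|}{2}(x_i\cdot w)^2\Big].\nonumber
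\end{align}
The function $g$ is concave, and the marginal of $\xi$ satisfies
\begin{align}
\nabla^2\log p(\xi)=-I+M\,\Cov[w|\xi]\,M^T.\label{hess}
\end{align}

A prior $p_0$ will be any probability measure on $\mathbb R^d$ with a
finite, positive definite covariance $\Sigma$. Its \emph{covariance
inflation} $\Lambda\in[1,\infty]$ is the smallest number such that
\begin{align}
\Cov[w|\xi]\preceq\Lambda\Sigma\label{infl}
\end{align}
for all $n$, all data, and all $\xi$ for which (\ref{rev}) can be
normalized. Lemma~1 of \cite{MB1} says that $\Lambda=1$ for a Gaussian
prior. Conjecture~1 there says that $\Lambda=1$ for the $\ell_1$ ball.

Let $U=\Sigma^{-1/2}(w-Ew)$ be the standardized weights under the
prior. We compare $U$ with $G\sim N(0,I)$ in two ways:
\begin{enumerate}
\item The largest Kolmogorov distance of a projection,
\begin{align*}
\kappa=\sup_{\|a\|=1}\sup_y|P(a\cdot U\le y)-\Phi(y)|.
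\end{align*}
\item The best average correlation over all couplings,
\begin{align*}
\rho=\sup\frac{E[U\cdot G]}{d}=1-\frac{W_2^2(U,G)}{2d}\in[0,1].
\end{align*}
\end{enumerate}
Here $\Phi$ is the normal distribution function and $W_2$ is the
Wasserstein distance. Each of $\kappa=0$ and $\rho=1$ holds exactly
when $p_0$ is Gaussian. The letter $C$ denotes universal constants.

\subsection{Gaussian Tilts}
For $Q\succeq0$ and $h$ in the range of $Q$, call
\begin{align*}
p_{Q,h}(dw)\propto\exp\big(h\cdot w-\tfrac12w^TQw\big)p_0(dw)
\end{align*}
a \emph{Gaussian tilt} of $p_0$. The tilting factor is bounded. An
invertible affine change of variables carries Gaussian tilts to
Gaussian tilts.

\begin{lemma}\label{realize}
Every Gaussian tilt is a reverse conditional (\ref{rev}). If
$Q=2\alpha c\,xx^T$ with $x\in[-1,1]^d$, two observations suffice.
\end{lemma}
\begin{proof}
Take $x_1=x_2=x$ and $r=(1,-1)$. The activations cancel, leaving
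$g(w)=-\alpha c(x\cdot w)^2$ and the linear term
$(\alpha c)^{1/2}(\xi_1+\xi_2)\,x\cdot w$. A general $Q$ is a finite
sum of matrices $2\alpha c\,xx^T$ with $x\in[-1,1]^d$, and these
vectors span its range. Use one pair of observations for each.
\end{proof}

Our lower bounds on $\Lambda$ use only these conditionals, so they do
not depend on $\psi$. Splitting a pair into many pairs with smaller
inputs increases $n$ and keeps $Q$ and $h$ fixed. The bounds therefore
persist if $\xi$ is restricted by $\|M^T\xi\|_\infty\le\alpha cn$, in
the manner of \cite{MB2}.

\subsection{Two Classical Facts}
First, if a density is proportional to $e^{-w^TQw/2}$ times a log
concave function, with $Q\succ0$, then its covariance is at most
$Q^{-1}$ \cite{BL}.

Second, let $P$ be an orthogonal projection and let $Y_t=tPU+B_t$,
where $B_t$ is an independent Brownian motion in the range of $P$.
Given the path up to time $t$, the law of $U$ is its Gaussian tilt with
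$Q=tP$ and $h=Y_t$. If $U$ and $f=f(U)$ are square integrable, the
filtering equation \cite[Ch.~8]{LS} and the It\^o isometry give
\begin{align}
E\,\Var(f|Y_t)=\Var(f)-\int_0^t\!E\|\Cov(f,PU|Y_s)\|^2ds.\label{filter}
\end{align}

\section{The Priors with Covariance Domination}
In this section we prove two statements for $d\ge2$:
\begin{enumerate}
\item[a)] Only Gaussian priors have $\Lambda=1$.
\item[b)] For the softplus and similar activations, only Gaussian
priors satisfy the resulting criterion for log concavity of $p(\xi)$.
\end{enumerate}

\subsection{Reverse Conditional Covariance}
\begin{lemma}\label{cf}
Let $d\ge2$, and let $U$ have mean zero, covariance $I$ and
characteristic function $\varphi$. Fix $t>0$ and $L\ge1$. Suppose every
Gaussian tilt of $U$ with $Q=s\,aa^T$, $\|a\|=1$, $0<s\le t$, has
covariance at most $LI$. Put $\eta=(L-1)e^{Lt}$. Then for
$\|z\|=\omega$,
\begin{align}
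|\varphi(z)-e^{-\omega^2/2}|\le
e^{\omega^2/(2t)}\big(\pi\omega\sqrt\eta+\omega^2\eta\big).\label{cfb}
\end{align}
\end{lemma}
\begin{proof}
Fix orthogonal unit vectors $a,b$. Observe $Y_s=s\,a\cdot U+B_s$ and
write $A_s=\Cov[U|Y_s]$. We have $0\preceq LI-A_s\preceq LI$, so the
Cauchy--Schwarz inequality for this matrix gives
\begin{align*}
(b^TA_sa)^2=\big(b^T(LI-A_s)a\big)^2\le L\,(L-b^TA_sb).
\end{align*}
Define the deficit $\Delta(s)=E[L-b^TA_sb]$. By (\ref{filter}) with
$f=b\cdot U$,
\begin{align*}
\Delta(s)&=L-1+\int_0^sE(b^TA_va)^2dv\\
&\le L-1+L\int_0^s\Delta(v)\,dv.
\end{align*}
Gronwall's inequality yields $\Delta(t)\le\eta$.

Let $m=E[b\cdot U|Y_t]$. The law of total variance gives
$Em^2=\Delta(t)-(L-1)\le\eta$. Also,
\begin{align*}
E[(b\cdot U)^2|Y_t]-1=m^2+(L-1)-(L-b^TA_tb),
\end{align*}
and the expected absolute value of the right side is at most
$2\Delta(t)\le2\eta$. Multiply $m$ and this last quantity by
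$e^{i\omega Y_t/t}$ and take expectations. Since
$E[e^{i\omega Y_t/t}|U]=e^{i\omega a\cdot U-\omega^2/(2t)}$, we obtain
bounds on the derivatives of $\varphi$ in direction $b$,
\begin{align}
|\partial_b\varphi(\omega a)|&\le e^{\omega^2/(2t)}\sqrt\eta,
\label{d1}\\
|\partial_b^2\varphi(\omega a)+\varphi(\omega a)|
&\le2e^{\omega^2/(2t)}\eta.\label{d2}
\end{align}

Take polar coordinates $(\omega,\theta)$ in a two dimensional subspace
containing $z$. For $a$ radial and $b$ tangential we have
$\partial_b^2=\omega^{-1}\partial_\omega+\omega^{-2}\partial_\theta^2$.
Let $\bar\varphi(\omega)$ be the average of $\varphi$ on the circle of
radius $\omega$. Averaging removes the $\partial_\theta^2$ term, so
(\ref{d2}) gives
\begin{align*}
\big|\big(e^{\omega^2/2}\bar\varphi\big)'\big|
=\omega e^{\omega^2/2}\Big|\frac{\bar\varphi'}{\omega}+\bar\varphi\Big|
\le2\eta\,\omega e^{\omega^2/2}e^{\omega^2/(2t)}.
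\end{align*}
Integrating from $\bar\varphi(0)=1$,
\begin{align*}
|\bar\varphi(\omega)-e^{-\omega^2/2}|
&\le2\eta e^{\omega^2/(2t)}(1-e^{-\omega^2/2})\\
&\le\omega^2\eta e^{\omega^2/(2t)}.
\end{align*}
Any two points of the circle are joined by an arc of length at most
$\pi\omega$. By (\ref{d1}), $|\varphi(z)-\bar\varphi(\omega)|$ is then
at most $\pi\omega e^{\omega^2/(2t)}\sqrt\eta$. Adding the two bounds
proves (\ref{cfb}).
\end{proof}

\begin{theorem}\label{rigid}
Let $d\ge2$. Then $\Lambda=1$ if and only if $p_0$ is Gaussian. If
$p_0$ is not Gaussian, then
\begin{align}
\Lambda\ge1+e^{-C/\kappa}.\label{kol}
\end{align}
Moreover, for every $\delta>0$ there are two observations with
$\|x_i\|\le\delta$ such that $\Cov[w|\xi]\preceq\Sigma$ fails on a
nonempty open set of $\xi$.
\end{theorem}
\begin{proof}
A Gaussian prior has $\Lambda=1$ by the Brascamp--Lieb bound, since $g$
is concave.

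Now let $\delta\le1$, and suppose that $\Cov[w|\xi]\preceq\Sigma$ for
all $\xi$ and all pairs in Lemma~\ref{realize} with $\|x\|\le\delta$.
The tilts of $U$ with $Q=s\,aa^T$ correspond to
$x=(s/(2\alpha c))^{1/2}\Sigma^{-1/2}a$. Hence Lemma~\ref{cf} applies
with $L=1$ and some small $t>0$. Then $\eta=0$ and $U$ is standard
normal. Every other prior thus violates the inequality at some $\xi$,
and by continuity on an open set.

For (\ref{kol}) we may assume $\Lambda=1+e^{-4t}$ with $t>0$. Apply
Lemma~\ref{cf} with this $t$ and $L=\Lambda<2$, so that
$\eta\le e^{-2t}$. Esseen's smoothing inequality \cite[XVI.3]{Fel}
gives
\begin{align*}
\kappa&\le\sup_{\|a\|=1}\frac1\pi\int_{-t}^t
\frac{|\varphi(\omega a)-e^{-\omega^2/2}|}{|\omega|}d\omega+\frac Ct\\
&\le2te^{t/2}\big(e^{-t}+te^{-2t}\big)+\frac Ct.
\end{align*}
The right side is at most a universal constant times $1/t$. Thus
$t\le C/\kappa$, which proves (\ref{kol}).
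\end{proof}

\subsection{Marginal Density $p(\xi)$}
In \cite{MB1}, covariance domination is used through (\ref{hess}) to
obtain the criterion
\begin{align}
M^TM\prec\Sigma^{-1}\ \Longrightarrow\
p(\xi)\text{ is a log concave density}.\label{crit}
\end{align}
One might hope to prove (\ref{crit}) for other priors by a different
route. This is impossible for convex activations that are most curved
at the origin, such as the softplus $\log(1+e^z)$ with $c=1/4$.

\begin{corollary}
Let $d\ge2$, and let $\psi$ be convex and twice continuously
differentiable with $\psi''(0)=c$. Then (\ref{crit}) holds for all data
if and only if $p_0$ is Gaussian.
\end{corollary}
\begin{proof}
For a Gaussian prior, $M^TM\prec\Sigma^{-1}$ makes the posterior
proper, and (\ref{hess}) with $\Lambda=1$ gives the claim.

For any other prior, the proof of Theorem~\ref{rigid} gives a tilt
$p_{Q_0,h}$, with $Q_0\preceq\Sigma^{-1}$, whose covariance is not
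dominated by $\Sigma$. Put $Q_1=Q_0+\gamma\Sigma^{-1}$. For small
$\gamma\in(0,1/3)$, the covariance of $p_{Q_1,h}$ is not dominated by
$\Sigma/(1-\gamma)$. Define
\begin{align*}
Q_-=Q_1/2\succ0,\qquad Q_+=(1-\gamma)\Sigma^{-1}-Q_-\succeq0,
\end{align*}
and write each as a finite sum of terms $\alpha c\,vv^T$. For each term
take $N$ copies of each of the inputs $v/\sqrt{2N}$ and $-v/\sqrt{2N}$,
with $N$ large. Use residual $1$ for the terms of $Q_+$ and $-1$ for
those of $Q_-$. Then $M^TM=(1-\gamma)\Sigma^{-1}$.

With $z=v\cdot w$, such a term adds $\alpha(\pm D_N(z)-cz^2/2)$ to
$g(w)-g(0)$, where
\begin{align*}
D_N(z)=N\big[\psi(z/\sqrt{2N})+\psi(-z/\sqrt{2N})-2\psi(0)\big].
\end{align*}
We have $0\le D_N(z)\le cz^2/2$ and $D_N(z)\to cz^2/2$. So $g(w)-g(0)$
is at most $-w^TQ_-w/2$ and converges to $-w^TQ_1w/2$. Choose $\xi$
with $M^T\xi=h$. By dominated convergence, $\Cov[w|\xi]$ tends to the
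covariance of $p_{Q_1,h}$. For large $N$ it is not dominated by
$(M^TM)^{-1}$. Then either the posterior is improper or (\ref{hess})
has a positive eigenvalue, and (\ref{crit}) fails in both cases.
\end{proof}

\section{Covariance Inflation in High Dimension}
The bound (\ref{kol}) is free of the dimension, but it is exponentially
small in $1/\kappa$. For large $d$ we now show that $\Lambda-1$ is at
least linear in $1-\rho$, up to a vanishing error. We will reveal the
weights along one direction at a time and turn each observation into
one coordinate of a normal vector.

Call a random vector \emph{dominated} if all of its Gaussian tilts,
including its own law, have covariance at most $I$. This property is
preserved by translation, by Gaussian tilting, and by orthogonal
projection onto a subspace. In Lemmas~\ref{quad}--\ref{couple}, $V$ is
a dominated vector with mean zero and covariance $A$. We often use that
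$A\preceq I$ implies $\|E[Vf]\|^2\le E|f|^2$ for real or complex $f$.

\subsection{Quadratic Forms}
\begin{lemma}\label{quad}
For every real matrix $D$, $\Var(V^TDV)\le17\|D\|_F^2$, where
$\|\cdot\|_F$ is the Frobenius norm.
\end{lemma}
\begin{proof}
For $\gamma>0$, the function
$h\mapsto\log Ee^{h\cdot V-\gamma\|V\|^2/2}$ has Hessian at most $I$.
Expanding at $h=0$ and letting $\gamma\to0$ gives
$Ee^{h\cdot V}\le e^{\|h\|^2/2}$, so all moments are finite.

We may take $D$ symmetric. Let $f=V^TDV$ and $Y_t=tV+B_t$. Domination
gives $\|\Cov(f,V|Y_t)\|^2\le\Var(f|Y_t)$. By (\ref{filter}), the
function $e^tE\,\Var(f|Y_t)$ is nondecreasing. Hence
$\Var(f)\le e\,E\,\Var(f|Y_1)$. The estimator $Y_1^TDY_1-\tr D$ of $f$
has mean squared error
\begin{align*}
4E\|DV\|^2+2\|D\|_F^2\le6\|D\|_F^2.
\end{align*}
This bounds $E\,\Var(f|Y_1)$, and $6e<17$.
\end{proof}

\subsection{Revealing One Direction}
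Let $k\ge2$ be an integer, put $\tau=1/k$, and suppose $V$ has
dimension at least $k^{27}$. Divide $[0,1]$ into $k^2$ intervals of
length $\tau^2$. Take the first interval that contains at least
$k^{25}$ eigenvalues of $A$, counted with multiplicity. Let $H$ be the
span of their eigenvectors, of dimension $m\ge k^{25}$. Draw $a$
uniformly from the unit sphere of $H$ and $Z\sim N(0,1)$, independently
of each other and of $V$. Define
\begin{align*}
S=a\cdot V,\qquad Y=S+\tau Z.
\end{align*}

\begin{lemma}\label{step}
There is a function $\Gamma$ of $(a,Y)$ which is standard normal given
$a$, and
\begin{align}
E\big\|E[V-Sa\,|\,a,Y]\big\|^2&\le C\tau^2,\label{leak}\\
E[S\Gamma]&\ge E[S^2]-C\tau.\label{gain}
\end{align}
\end{lemma}
\begin{proof}
Define the vector function
\begin{align*}
F(z)=E\big[(V-iAz)e^{iz\cdot V}\big],
\end{align*}
which would vanish if $V$ were Gaussian. We first show that
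$F(\omega a)$ is small for most $a$. The Jacobian of $F$ is
\begin{align*}
iE\big[(VV^T-A)e^{iz\cdot V}\big]+Az\,E\big[V^Te^{iz\cdot V}\big].
\end{align*}
By Lemma~\ref{quad} and duality, applied to the real and imaginary
parts, the first term has Frobenius norm at most $\sqrt{17}$. The
second has Frobenius norm at most $\|z\|$. Write $E_a$ for the average
over $a$. The Poincar\'e inequality on the sphere has constant
$1/(m-1)$ \cite{BGL}, so
\begin{align*}
E_a\|F(\omega a)-E_aF(\omega a)\|^2
\le\frac{\omega^2(5+|\omega|)^2}{m-1}.
\end{align*}
Let $P_H$ be the projection onto $H$, and let
$J(s)=E_a\cos(\omega\sqrt s\,a_1)$, where $a_1$ is a coordinate of $a$
in $H$. The mean is
\begin{align*}
E_aF(\omega a)=E\big[VJ(\|P_HV\|^2)\big]
-i\omega A\,E\big[ae^{i\omega a\cdot V}\big].
\end{align*}
We have $|J'|\le\omega^2/(2m)$, and $\Var(\|P_HV\|^2)\le17m$ by
Lemma~\ref{quad}. As $EV=0$, the first term has norm at most
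$C\omega^2/\sqrt m$. The second has norm at most $|\omega|/\sqrt m$,
because $E[aa^T]\preceq I/m$. Altogether,
\begin{align}
E_a\|F(\omega a)\|^2\le C(1+\omega^4)/m.\label{Fsmall}
\end{align}

Next fix $a$. Let $q$ be the density of $Y$ and let $\ell=-q'/q$, so
that $\ell(Y)=E[Z|Y]/\tau$. Define
\begin{align*}
\zeta(y)=E[V|Y=y]-\ell(y)Aa.
\end{align*}
Integration by parts gives
\begin{align*}
\int\zeta(y)q(y)e^{i\omega y}dy=F(\omega a)e^{-\tau^2\omega^2/2}.
\end{align*}
By Plancherel's theorem and (\ref{Fsmall}),
\begin{align}
E_a\int\|\zeta\|^2q^2dy\le C\tau^{-5}/m\le C\tau^{20}.\label{planch}
\end{align}

To replace $q^2$ by $q$ we control the region where $q$ is small. The
derivative of $E[V|Y=y]$ is $\tau^{-2}\Cov[V|Y=y]a$, which has norm at
most $\tau^{-2}$ by domination. Since $EV=0$, it follows that
$\|E[V|Y=y]\|\le\tau^{-2}E|y-Y|$. Lemma~\ref{quad} gives $EY^4\le C$,
and Jensen's inequality gives $E\ell(Y)^4\le3\tau^{-4}$. Hence
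$E\|\zeta(Y)\|^4\le C\tau^{-8}$ for every $a$. Also, as $EY^2\le2$,
\begin{align*}
P\big(q(Y)<\tau^{18}\big)\le2\tau^{12}+P(|Y|>\tau^{-6})\le4\tau^{12}.
\end{align*}
Use the Cauchy--Schwarz inequality on this event and (\ref{planch}) on
its complement. Averaging over $a$, we find
\begin{align}
E\|\zeta(Y)\|^2\le C\tau^{-4}\tau^6+C\tau^{-18}\tau^{20}
\le C\tau^2.\label{zeta}
\end{align}

Let $\Pi=I-aa^T$. The eigenvalues of $A$ on $H$ differ by at most
$\tau^2$, so $\|\Pi Aa\|\le\tau^2$. The conditional mean in
(\ref{leak}) equals $\Pi\zeta(Y)+\ell(Y)\Pi Aa$, and
$E\ell(Y)^2\le\tau^{-2}$. With (\ref{zeta}) this proves (\ref{leak}).

For (\ref{gain}), fix $a$ again and let $v=a^TAa+\tau^2$. From
$E[S|Y]=Y-\tau^2\ell(Y)$ we get $a\cdot\zeta(Y)=Y-v\ell(Y)$. Let
$\Gamma$ be the increasing function of $Y$ with a standard normal law.
The Talagrand and log-Sobolev inequalities for $N(0,v)$ \cite{BGL}
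bound the squared Wasserstein distance by $v^2$ times the relative
Fisher information. That is,
\begin{align*}
E(Y-\sqrt v\,\Gamma)^2\le v^2E\big(\ell(Y)-Y/v\big)^2
\le E\|\zeta(Y)\|^2.
\end{align*}
Since $S=\sqrt v\,\Gamma+(Y-\sqrt v\,\Gamma)-\tau Z$,
\begin{align*}
E[S\Gamma]\ge\sqrt v-\big(E\|\zeta(Y)\|^2\big)^{1/2}-\tau.
\end{align*}
Finally $\sqrt v\ge a^TAa$, because $a^TAa\le1$. Averaging over $a$ and
using (\ref{zeta}) proves (\ref{gain}).
\end{proof}

\subsection{Coupling with a Normal Vector}
\begin{lemma}\label{couple}
If $V$ has dimension $d$, it can be coupled with $G\sim N(0,I)$ so that
$E[V\cdot G]\ge\tr A-Cd^{27/28}$.
\end{lemma}
\begin{proof}
Let $k=\lfloor d^{1/28}\rfloor$ and $\tau=1/k$. If $k=1$, an
independent coupling suffices for large $C$. Otherwise put
$N=d-k^{27}$. We build projections $P_j$ of rank $d-j$ and histories
$\mathcal F_j$, starting with $P_0=I$ and an empty history. Write
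\begin{align*}
V_j=P_j\big(V-E[V|\mathcal F_j]\big).
\end{align*}
For $j<N$, apply the construction of Lemma~\ref{step} to the
conditional law of $V_j$ on the range of $P_j$, with fresh randomness.
This produces $a_j$, $S_j$, $Y_j$ and $\Gamma_j$. Add $(a_j,Y_j)$ to
the history and set $P_{j+1}=P_j-a_ja_j^T$.

Each direction depends only on the history and on independent
randomness, and observing $Y_j$ amounts to observing
$a_j\cdot V+\tau Z_j$. The law of $V$ given $\mathcal F_j$ is therefore
a Gaussian tilt of its original law. So $V_j$ is conditionally
dominated, and Lemma~\ref{step} applies at every step.

There is an orthogonal decomposition
\begin{align*}
V_j=S_ja_j+E[V_j-S_ja_j|\mathcal F_{j+1}]+V_{j+1}.
\end{align*}
By (\ref{leak}), $E\|V_j\|^2-E\|V_{j+1}\|^2\le ES_j^2+C\tau^2$. Since
$E\|V_0\|^2=\tr A$ and $E\|V_N\|^2\le k^{27}$,
\begin{align}
\sum_{j<N}ES_j^2\ge\tr A-k^{27}-C\tau^2d.\label{budget}
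\end{align}

With $G'$ an independent standard normal vector, define
\begin{align*}
G=\sum_{j<N}\Gamma_ja_j+P_NG'.
\end{align*}
Given $\mathcal F_j$ and $a_j$, the variable $\Gamma_j$ is standard
normal. For each $z$, the product of the factors
$\exp(i\Gamma_j\,z\cdot a_j+(z\cdot a_j)^2/2)$ thus has mean one. Also
$\sum_j(z\cdot a_j)^2+\|P_Nz\|^2=\|z\|^2$. It follows that
$Ee^{iz\cdot G}=e^{-\|z\|^2/2}$, so $G\sim N(0,I)$. The same
conditioning shows that $E[V\cdot G]=\sum_{j<N}E[S_j\Gamma_j]$. By
(\ref{gain}) and (\ref{budget}), this is at least
$\tr A-k^{27}-C\tau d$, as required.
\end{proof}

\begin{theorem}\label{high}
Every prior on $\mathbb R^d$ satisfies
\begin{align}
\Lambda\ge\big(\rho+Cd^{-1/56}\big)^{-2}.\label{main}
\end{align}
In particular, $\Lambda-1\ge W_2^2(U,G)/d-2Cd^{-1/56}$.
\end{theorem}
\begin{proof}
Assume $\Lambda<\infty$ and put $s=\Lambda^{-1/2}$. By
Lemma~\ref{realize}, $V=sU$ is dominated. Lemma~\ref{couple} gives
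$s\rho\ge s^2-Cd^{-1/28}$. If $s>\rho$, then
$(s-\rho)^2\le s(s-\rho)\le Cd^{-1/28}$. This proves (\ref{main}). The
last statement follows from $y^{-2}\ge1+2(1-y)$ for $y>0$.
\end{proof}

\begin{corollary}
For every $\delta>0$ there is $\epsilon>0$ such that, in all dimensions
$d\ge2$, every prior with $\rho\le1-\delta$ has $\Lambda\ge1+\epsilon$.
\end{corollary}
\begin{proof}
Theorem~\ref{high} covers all but finitely many $d$. For fixed $d$,
take a sequence of priors with $\Lambda\to1$. By Lemma~\ref{cf} with
$t=1$, their standardized weights converge in law to $N(0,I)$. The
second moments agree, so they converge in $W_2$ and $\rho\to1$.
\end{proof}

\section{Covariance Inflation of Specific Priors}
\subsection{Uniform Prior over the $\ell_1$ Ball}
For the prior in the conjecture, an elementary calculation gives the
exact answer.

\begin{lemma}
The uniform prior on $\{w:\|w\|_1\le1\}$ has $\Lambda=(d+1)(d+2)/6$.
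\end{lemma}
\begin{proof}
Each $|w_j|$ has the Beta$(1,d)$ law, so by symmetry
$\Sigma=\frac{2}{(d+1)(d+2)}I$. Under the tilt with
$Q=t(I-e_1e_1^T)$ and $h=0$, the law of $w_1$ tends to the uniform law
on $[-1,1]$ as $t\to\infty$. Its variance tends to $1/3$, which gives
the lower bound.

Under any reverse conditional, the projection of $w$ on a unit vector
has a log concave density $f$ on $[-1,1]$. Let $f_h\propto e^{hy}$ be
the density on $[-1,1]$ with the same mean. The set $\{f\ge f_h\}$ is
an interval, with endpoints $y_1,y_2$ say. Hence
$\int(y-y_1)(y-y_2)(f-f_h)\,dy\le0$, and the variance of $f$ is at most
that of $f_h$. The latter is
\begin{align*}
\Big(\coth h-\frac1h\Big)'
=\sum_{j\ge1}\frac{2(\pi^2j^2-h^2)}{(\pi^2j^2+h^2)^2}
\le\sum_{j\ge1}\frac{2}{\pi^2j^2}=\frac13,
\end{align*}
which gives the upper bound.
\end{proof}

Thus Conjecture~1 of \cite{MB1} is true exactly when $d=1$. That case
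also shows that Theorem~\ref{rigid} needs $d\ge2$.

\subsection{Priors with Independent Coordinates}
For smooth log concave product priors, the Brascamp--Lieb constant is
the true inflation in the limit of high dimension.

\begin{lemma}
Let the $w_j$ be independent with density $e^{-\nu}$ and variance
$\sigma^2$, where $\nu$ is convex and twice continuously differentiable
on $\mathbb R$. Then $\Lambda\to1/(\sigma^2\inf\nu'')$ as
$d\to\infty$, with $1/0=\infty$.
\end{lemma}
\begin{proof}
The upper bound holds for each $d$ by Brascamp--Lieb. For the lower
bound, fix $y\in\mathbb R$ and $\gamma>0$. Write
$w=(y+s/\sqrt d)\mathbf 1+z$ with $z\perp\mathbf 1$, and tilt by
\begin{align*}
\exp\big(\sqrt d\,\nu'(y)s-\gamma s^2/2-t\|z\|^2/2\big).
\end{align*}
The prior density is bounded and continuous. So as $t\to\infty$, the
law of $s$ and its moments converge to those of the density
proportional to $e^{-b_d(s)-\gamma s^2/2}$, where
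\begin{align*}
b_d(s)=d\big[\nu(y+s/\sqrt d)-\nu(y)-\nu'(y)s/\sqrt d\big]\ge0.
\end{align*}
As $d\to\infty$, $b_d(s)\to\nu''(y)s^2/2$. By dominated convergence the
variance of $s$ tends to $1/(\nu''(y)+\gamma)$. Its prior variance is
$\sigma^2$, and $y$ and $\gamma$ were arbitrary.
\end{proof}

\subsection{Truncated Gaussian Priors}
The linear dependence on $1-\rho$ in Theorem~\ref{high} cannot be
replaced by any smaller power.

\begin{lemma}\label{trunc}
For all small $\epsilon>0$ and all $d$, there is a prior with
$\Lambda\le1+\epsilon$ and
$1-\rho\ge\epsilon/(C\log^2(1/\epsilon))$.
\end{lemma}
\begin{proof}
Let the $w_j$ be independent standard normals conditioned on $[-L,L]$.
Their variance is $\sigma^2=1-2L\Phi'(L)/(2\Phi(L)-1)$. Choose $L$ so
that $\sigma^{-2}=1+\epsilon$. Then $\epsilon$ is of order $L\Phi'(L)$,
and $L^2$ is of order $\log(1/\epsilon)$. Brascamp--Lieb gives
$\Lambda\le1+\epsilon$. For small $\epsilon$ we have
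$|U_j|\le L/\sigma\le L+1/L$. In any coupling with $G$, therefore,
\begin{align*}
E(U_j-G_j)^2\ge\frac{P(|G_j|\ge L+2/L)}{L^2}\ge\frac{\Phi'(L)}{CL^3}.
\end{align*}
The right side is of order $\epsilon/L^4$. Summing over $j$ proves the
claim.
\end{proof}

\section{Connections with Gaussian Rigidity}
The rigidity results we know in this area start from a Hessian bound
$-\nabla^2\log p_0\succeq(L\Sigma)^{-1}$, which implies $\Lambda\le L$.
The characterization in \cite{HJS} is the case $L=1$. It follows from
Theorem~\ref{rigid}, applied to two independent copies when $d=1$.
Stability results under Hessian bounds were proved by De Philippis and
Figalli \cite{DF} and by Courtade and Fathi \cite{CF}. A bound on
$\Lambda$ is a much weaker assumption. For example, any density within
constant factors of a Gaussian has finite $\Lambda$, however rough it
is. That particular observations can raise a variance is well known;
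see \cite{CEZ}.

\begin{remark}
Under the Hessian bound, Caffarelli's theorem \cite{Caf} writes
$U=T(G)$ with $0\preceq\nabla T\preceq\sqrt L\,I$. Gaussian integration
by parts and the Gaussian Poincar\'e inequality then give
\begin{align*}
E[U\cdot G]=E\,\tr\nabla T\ge L^{-1/2}E\|\nabla T\|_F^2\ge L^{-1/2}d,
\end{align*}
that is, $L\ge\rho^{-2}$. Theorem~\ref{high} gives this inequality for
the smaller quantity $\Lambda$, up to a vanishing error, where no
contraction need exist.
\end{remark}

Several steps in our proofs have precedents. When $\eta=0$, the last
part of Lemma~\ref{cf} reduces to two classical facts. Vanishing
regressions between orthogonal projections imply spherical symmetry
\cite{Eat}, and a spherical law with constant conditional variances is
normal \cite{Kel}. The new step is the deficit inequality, which
derives both properties from a one sided bound. Lemma~\ref{quad} uses
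the conservation of variance argument from stochastic localization
\cite{Eld,CE}. Lemma~\ref{step} is a form of the near linearity of
regression on a random projection, due to Hall and Li \cite{HL}. Its
use of quadratic forms and concentration on the sphere follows Bobkov,
Chistyakov and G\"otze \cite{BCG}. Reeves and Pfister \cite{RP} track
posterior covariances through successive random measurements, in a
manner related to Lemma~\ref{couple}.

\section{Future Work}
Outside the Gaussian family, a proof of log-concave coupling cannot
rest on exact domination by the prior covariance for all $\xi$. It can
allow an inflation factor, or it can restrict $\xi$ together with the
sample size, as the theorem of \cite{MB2} does. Our results are
consistent with that theorem.

Some quantitative questions remain open. We do not know whether
(\ref{kol}) can be improved to a power of $\kappa$, and we have not
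optimized the exponent $1/56$. A squared logarithm also separates
Theorem~\ref{high} from the example in Lemma~\ref{trunc}.

\begin{thebibliography}{99}
\bibitem{BL} H. J. Brascamp and E. H. Lieb, ``On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
inequalities for log concave functions, and with an application to the
diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.
\bibitem{MB1} C. McDonald and A. R. Barron, ``Log-concave coupling for
sampling neural net posteriors,'' arXiv:2407.18802, 2024.
\bibitem{MB2} C. McDonald and A. R. Barron, ``Rapid Bayesian
computation and estimation for neural networks via log-concave
coupling,'' \emph{Math. Stat. Learn.}; arXiv:2411.17667.
\bibitem{HJS} E. Hillion, O. Johnson, and A. Saumard, ``An extremal
property of the normal distribution, with a discrete analog,''
arXiv:1806.05577, 2018.
\bibitem{Caf} L. A. Caffarelli, ``Monotonicity properties of optimal
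transportation and the FKG and related inequalities,'' \emph{Comm.
Math. Phys.}, vol.~214, 2000.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of
Random Processes I}, 2nd ed. Springer, 2001.
\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory
and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and
Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{DF} G. De Philippis and A. Figalli, ``Rigidity and stability
of Caffarelli's log-concave perturbation theorem,'' \emph{Nonlinear
Anal.}, vol.~154, 2017.
\bibitem{CF} T. A. Courtade and M. Fathi, ``Stability of the
Bakry--\'Emery theorem on $\mathbb R^n$,'' \emph{J. Funct. Anal.},
vol.~279, 2020.
\bibitem{CEZ} J. Chen, C. van Eeden, and J. V. Zidek, ``Uncertainty and
the conditional variance,'' \emph{Statist. Probab. Lett.}, vol.~80,
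2010.
\bibitem{Eat} M. L. Eaton, ``A characterization of spherical
distributions,'' \emph{J. Multivariate Anal.}, vol.~20, 1986.
\bibitem{Kel} D. Kelker, ``Distribution theory of spherical
distributions and a location-scale parameter generalization,''
\emph{Sankhy\=a A}, vol.~32, 1970.
\bibitem{Eld} R. Eldan, ``Thin shell implies spectral gap up to polylog
via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.},
vol.~23, 2013.
\bibitem{CE} Y. Chen and R. Eldan, ``Localization schemes: A framework
for proving mixing bounds for Markov chains,'' in \emph{Proc. IEEE
FOCS}, 2022.
\bibitem{HL} P. Hall and K.-C. Li, ``On almost linearity of low
dimensional projections from high dimensional data,'' \emph{Ann.
Statist.}, vol.~21, 1993.
\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov, and F. G\"otze, ``Normal
approximation for weighted sums under a second-order correlation
condition,'' \emph{Ann. Probab.}, vol.~48, 2020.
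\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric
prediction for random linear estimation with Gaussian matrices is
exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\end{thebibliography}
\end{document}
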